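# On a Short Convergence Proof for Reactive Power and Storage Control on Microgrids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This note gives a short, self-contained proof of the convergence theorem of Cortés and Martínez for the distributed control of reactive power and storage. As in their analysis, the lines share one impedance angle, and higher-order terms in the inverse input voltage are dropped from both the problem and the algorithm. If the problem is feasible and the step size satisfies their bound $0<\gamma<2/\rho(M)$, the decision variables converge to the unique optimizer from any initial condition. The proof rests on completing a square and extracting a convergent subsequence. It does not use optimal multipliers, Farkas' lemma, the null space of $M$, or an invariance principle.

KEY WORDS: Microgrid control, dual decomposition, Uzawa's method, convergence analysis

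## 1. INTRODUCTION

Inverters and batteries allow a microgrid with solar generation to regulate its voltage and to buy energy when it is cheap. Because these devices are spread over the network, it is natural to coordinate them through local computations. Dual decomposition does so by attaching a price to each constraint and updating it according to the observed violation.

The paper [1] develops a linear power flow model for large input voltages, and [2] uses it in a dual algorithm for reactive power control. In [3], Cortés and Martínez add storage over a finite horizon. Their main result, Theorem 3.1, establishes convergence for step sizes below $2/\rho(M)$, for an explicit matrix $M$. Its proof starts from an optimal multiplier $\psi^\star$. It then shows that $M$ is positive semidefinite by means of Khatri-Rao products and a Schur complement, computes the null space of $M$, and applies LaSalle's principle to $\|\psi^k-\psi^\star\|^2$.

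The underlying iteration is Uzawa's method [4]. The simplest earlier argument for it that we know is the textbook one [5, Section 9.4], which uses the same Lyapunov function more economically. It too needs $\psi^\star$, whose existence under mere feasibility comes from the Karush-Kuhn-Tucker (KKT) theorem and Farkas' lemma. Broader theories of dual ascent are given in [6, 7], and the recent work [8] studies Uzawa's method for degenerate constraints.

A different approach goes back to the row-action methods of Bregman [9], Lent and Censor [10], and Censor and Lent [11]; see [12] for a simultaneous variant. There, one shows that the Lagrangian values increase and that the multipliers of constraints that are slack at a cluster point vanish. We borrow this strategy, together with the standard ascent estimate for projected iterations (see, e.g., [13]).

Here, we prove the theorem of [3], for the same linearized model and under the same feasibility and step size hypotheses, without ever constructing $\psi^\star$. The theorem and the ideas credited above are not ours. Our contribution is to reduce the proof to two identities. The second says that the multiplier increment is itself the complementarity residual. Once this increment tends to zero, feasibility and optimality can be read from it directly, with no need to follow the iterates through sweeps over the constraints as in [9, 10, 11].

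Sections 2 and 3 state the problem, the algorithm and the theorem. Section 4 compares the proofs, and Section 5 concludes. Appendix A puts the algorithm in matrix form, and Appendix B contains the entire convergence argument.

### 1.1. Preliminary notation

The relations $\succeq$ and $\preceq$, the maximum of two vectors, and $[x]_+\triangleq\max\{x,0\}$ are entrywise. We write $\hat x$ for the entrywise complex conjugate, $\mathbf 1$ for the vector of ones, $\otimes$ for the Kronecker product, and $\rho$ for the spectral radius. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2\triangleq x^\top Hx$. A time-dependent vector written without its argument is stacked over $t\in\tau\triangleq\{1,\dots,T\}$.

## 2. PROBLEM STATEMENT

We recall the setting of [3]. The microgrid is a connected graph. Its nodes are the connection point $0$, a nonempty set $\mathcal G$ of nodes with generation and storage, and a set $\mathcal M$ of load nodes. Subscripts $G$ and $L$ refer to the last two sets. The decision variable is $z=(q,v)$, where $q(t)=q_{\mathrm{in},G}(t)$ is the generated reactive power and $v(t)$ is the charging rate.

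### 2.1. Model of the microgrid

***Assumption* 2.1** (Large input voltage)
Node $0$ has voltage $u_0=U_0e^{j\phi}$, with $U_0$ large. As in the analysis of [3], this is used by dropping higher-order terms in $1/U_0$ from the problem and the algorithm.

***Assumption* 2.2** (Common impedance angle)
Each line $(h,l)$ has impedance $|Z_{hl}|e^{j\theta}\neq0$, with the same $\theta$.

Let $L$ be the Laplacian with weights $1/|Z_{hl}|$. By connectivity, the form $y^\top Ly=\sum_{(h,l)}(y_h-y_l)^2/|Z_{hl}|$ vanishes only on constant vectors. Deleting row and column $0$ therefore leaves a positive definite matrix $L_0$. Partition its inverse according to $\mathcal G$ and $\mathcal M$:

$$X\triangleq L_0^{-1}=\begin{bmatrix}W&F\\F^\top&R\end{bmatrix}.$$

In particular, $W$ is positive definite. At each time, the injected power is $s=P+jQ$, where $P=(P_G,P_L)$, $Q=(Q_G,Q_L)$, and

$$P_G=p_{\mathrm{in},G}-p_{\mathrm{load},G}-v,\quad Q_G=q-q_{\mathrm{load},G},\quad P_L=-p_{\mathrm{load},L},\quad Q_L=-q_{\mathrm{load},L}.$$

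Let $\kappa\triangleq2/U_0^2$. The linearized model gives the voltages, and their normalized squared magnitudes on $\mathcal G$, as

$$\begin{bmatrix}u_G(t)\\u_L(t)\end{bmatrix}=u_0\mathbf 1+\frac{e^{j(\phi+\theta)}}{U_0}X\hat s(t),\tag{1}$$

$$w(t)=\mathbf 1+\kappa\cos\theta\,\big(WP_G(t)+FP_L(t)\big)+\kappa\sin\theta\,\big(WQ_G(t)+FQ_L(t)\big).\tag{2}$$

### 2.2. Model of the batteries

The battery at $l\in\mathcal G$ has capacity parameter $\beta_l>0$ and rate limits $V^l_{\rm dis}<0<V^l_{\rm ch}$. Define $B\triangleq\operatorname{diag}(1/\beta_l)$ and $D\triangleq\operatorname{diag}\big(1/(V^l_{\rm ch}-V^l_{\rm dis})\big)$. The state of charge is

$$x(t)=x(0)+B\sum_{h=1}^tv(h).$$

### 2.3. The MICROGRID CONTROL PROBLEM

By (1), the loss term $\hat u^\top Lu$ equals $\frac\kappa2(P^\top XP+Q^\top XQ)$. The utility supplies the power $-\mathbf 1^\top P(t)$ at price $c(t)$, and this expense has weight $\delta$. The cost is thus

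$$J(z)=\sum_{t\in\tau}\Big(\frac\kappa2\big(P(t)^\top XP(t)+Q(t)^\top XQ(t)\big)-\delta c(t)\mathbf 1^\top P(t)\Big).$$

The numbers $\delta c(t)$ may have either sign. The limits on voltage, rate and charge are collected in the affine map $g$, whose six blocks are

$$w-W_{\max}\mathbf 1,\quad W_{\min}\mathbf 1-w,\quad D(v-V_{\rm ch}),\quad D(V_{\rm dis}-v),\quad x-\mathbf 1,\quad -x,$$

each stacked over $\tau$. The MICROGRID CONTROL PROBLEM is

$$\min_z\ J(z)\quad\text{s.t.}\quad g(z)\preceq0.\tag{3}$$

## 3. THE CONTROL ALGORITHM AND ITS CONVERGENCE

Let $\psi=(\overline\lambda,\underline\lambda,\overline\eta,\underline\eta,\overline\mu,\underline\mu)$ be the multipliers of the six blocks, and let $\mathcal L(z,\psi)\triangleq J(z)+\psi^\top g(z)$. Set $\lambda\triangleq\overline\lambda-\underline\lambda$, $\eta\triangleq\overline\eta-\underline\eta$ and $\mu\triangleq\overline\mu-\underline\mu$. The nodes use a voltage feedback $\sigma$, which depends on $z$, and a price $\pi$, which depends on $\psi$:

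$$\sigma(t)\triangleq e^{-j\theta}\hat u_0W^{-1}\big(u_G(t)-u_0\mathbf 1\big),\qquad \pi(t)\triangleq D\eta(t)+B\sum_{h=t}^T\mu(h)+\delta c(t)\mathbf 1.$$

For $k\ge1$ and $t\in\tau$, the MICROGRID CONTROL ALGORITHM performs

$$\psi^k=\big[\psi^{k-1}+\gamma g(z^{k-1})\big]_+,\tag{4}$$

$$q^k(t)=q^{k-1}(t)+\operatorname{Im}\sigma^{k-1}(t)-\sin\theta\,\lambda^k(t),\tag{5}$$

$$v^k(t)=v^{k-1}(t)+\operatorname{Re}\sigma^{k-1}(t)+\cos\theta\,\lambda^k(t)-(\kappa W)^{-1}\pi^k(t).\tag{6}$$

***Remark* 3.1** (Correspondence with [3])
These are equations (10)–(12) of [3] under Assumption 2.1. There, $W^{-1}(u_G-u_0\mathbf 1)$ is written through a sparse matrix $\mathsf G$, and $\sigma$ contains $\operatorname{diag}(\hat u_G)$ in place of its leading term $\hat u_0$. The proof in [3] also discards this difference. It analyzes the exact Lagrangian minimizers, which are the iterates (5)–(6) by Lemma A.1 below. We correct two misprints of [3]: the charge constraint in its equation (4) should sum up to $t$, as in its (10), and $p_{\mathrm{in},G}$ should enter its (9) with a plus sign, as its (12) implies. The sign of our price term is the one used in its (9) and (12).

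The following is Theorem 3.1 of [3].

***Theorem* 3.1** (Convergence)
Under Assumptions 2.1 and 2.2, suppose that problem (3) is feasible and that $0<\gamma<2/\rho(M)$, with $M$ as in Definition A.1. Then (3) has a unique optimizer $(q^\star,v^\star)$. For every initial condition $(z^0,\psi^0)$, the iterates (4)–(6) satisfy $q^k(t)\to q^\star(t)$ and $v^k(t)\to v^\star(t)$ for all $t\in\tau$.

Appendix B gives the proof.

## 4. DISCUSSION

**What is removed.** Every proof must identify the algorithm and the matrix $M$, as Appendix A does. From that point, the textbook proof needs:

- the existence of a primal optimizer;
- Farkas' lemma, usually obtained from the closedness of finitely generated cones and a separation theorem;
- the KKT theorem, and the identification of $\psi^\star$ as a fixed point;
- an estimate based on the nonexpansiveness of the projection.

The last estimate alone is about as short as Appendix B, which replaces the whole list.

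The existence of $\psi^\star$ is the substantial item: for general strictly convex quadratic programs, it contains Farkas' lemma. Indeed, suppose $a^\top y\le0$ whenever $Ay\preceq0$. Then $0$ minimizes $\frac12\|y-a\|^2$ on this cone, and an optimal multiplier gives $a=A^\top\psi^\star$ with $\psi^\star\succeq0$. Appendix B avoids the issue because it does not even need $\psi^k$ to be bounded.

**Role of Assumption 2.1.** Dropping the higher-order terms is necessary for exact convergence, here and in [3]. Take two nodes, $W=1$, $T=1$, and no load or generation. Keeping $\hat u_G$ in place of $\hat u_0$ adds $e^{-j\theta}|s|^2/U_0^2$ to $\sigma$. If $W_{\min}<1<W_{\max}$, $0<x(0)<1$, and $\delta c>0$ is small, the optimizer $(0,-\delta c/\kappa)$ is strictly feasible. Convergence to it would make the multipliers vanish eventually. The limit of (5)–(6) would then force the added term to be zero, although $s^\star\neq0$.

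## 5. CONCLUSIONS AND FUTURE WORK

For the linearized model of [3], feasibility and $0<\gamma<2/\rho(M)$ imply convergence by an argument that calls on no theorem of optimization. A natural next step is to adapt it to inexact voltage predictions, which are not treated here.

## APPENDIX

## A. MATRIX FORM OF THE ALGORITHM

***Definition* A.1** (Matrix $M$)
Let $I$ be the $T\times T$ identity, and let $S$ be the $T\times T$ matrix with ones on and below the diagonal and zeros elsewhere. Let $\varepsilon\triangleq(1,-1,-1,1,-1,1)$ and

$$N\triangleq\begin{bmatrix}
I\otimes\kappa W& I\otimes\cos\theta\,D& S^\top\otimes\cos\theta\,B\\
I\otimes\cos\theta\,D& I\otimes\kappa^{-1}DW^{-1}D& S^\top\otimes\kappa^{-1}DW^{-1}B\\
S\otimes\cos\theta\,B& S\otimes\kappa^{-1}BW^{-1}D& SS^\top\otimes\kappa^{-1}BW^{-1}B
\end{bmatrix}.$$

Then $M$ is the $6\times6$ block matrix with blocks $(M)_{im}=\varepsilon_i\varepsilon_m(N)_{\lceil i/2\rceil,\lceil m/2\rceil}$. This is Definition A.3 of [3] with the products written out.

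***Lemma* A.1** (Matrix form)
Let $H$ be the Hessian of $J$ and $C$ the Jacobian of $g$. Then $H$ is positive definite, $M=CH^{-1}C^\top$, and $z^k$ minimizes $\mathcal L(\cdot,\psi^k)$ for every $k\ge1$.

*Proof*
The formula for $J$ gives $H=\kappa\operatorname{diag}(I\otimes W,\,I\otimes W)$, which is positive definite. The $i$th block row of $C$ is $\varepsilon_iK_{\lceil i/2\rceil}$, where

$$K_1=\kappa\begin{bmatrix}\sin\theta\,I\otimes W&-\cos\theta\,I\otimes W\end{bmatrix},\quad K_2=-\begin{bmatrix}0&I\otimes D\end{bmatrix},\quad K_3=-\begin{bmatrix}0&S\otimes B\end{bmatrix}.$$

Multiplying, and using $\sin^2\theta+\cos^2\theta=1$, gives $K_aH^{-1}K_b^\top=(N)_{ab}$. Hence $M=CH^{-1}C^\top$.

By (1), at each time $W\sigma=(WP_G+FP_L)-j(WQ_G+FQ_L)$. Therefore

$$\nabla_{q(t)}\mathcal L=-\kappa W\big(\operatorname{Im}\sigma(t)-\sin\theta\,\lambda(t)\big),\qquad
\nabla_{v(t)}\mathcal L=-\kappa W\big(\operatorname{Re}\sigma(t)+\cos\theta\,\lambda(t)\big)+\pi(t).$$

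Thus (5)–(6) read $z^k=z^{k-1}-H^{-1}\nabla_z\mathcal L(z^{k-1},\psi^k)$. This is a Newton step for a quadratic with Hessian $H$, so it lands on the minimizer. □

## B. PROOF OF THEOREM 3.1

Let $k\ge1$, so that $\psi^k\succeq0$. Put $d_k\triangleq\mathcal L(z^k,\psi^k)$ and $\Delta^k\triangleq\psi^{k+1}-\psi^k$. Completing the square around the minimizer $z^k$, and subtracting $\psi^k$ from the update of $\psi^{k+1}$, we obtain the two identities

$$J(z)+(\psi^k)^\top g(z)=d_k+\tfrac12\|z-z^k\|_H^2\quad\text{for all }z,\tag{7}$$

$$\Delta^k=\max\{-\psi^k,\ \gamma g(z^k)\}.\tag{8}$$

In particular, (7) gives

$$d_k+\tfrac12\|y-z^k\|_H^2\le J(y)\quad\text{for every feasible }y.\tag{9}$$

*Step 1: The increments tend to zero.* Add $(\Delta^k)^\top g(z)=(\Delta^k)^\top g(z^k)+(\Delta^k)^\top C(z-z^k)$ to (7) and minimize over $z$. The minimum is attained at $z-z^k=-H^{-1}C^\top\Delta^k$, so

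$$d_{k+1}=d_k+(\Delta^k)^\top g(z^k)-\tfrac12(\Delta^k)^\top M\Delta^k.$$

By (8), each entry satisfies either $\Delta_i^k=\gamma g_i(z^k)$ or $\gamma g_i(z^k)<\Delta_i^k\le0$. In both cases $\gamma\Delta_i^kg_i(z^k)\ge(\Delta_i^k)^2$. Since $M$ is symmetric,

$$d_{k+1}-d_k\ge\Big(\frac1\gamma-\frac{\rho(M)}2\Big)\|\Delta^k\|^2,$$

and the coefficient is positive. Thus $d_k$ is nondecreasing. Applying (9) to one fixed feasible point shows that $d_k$ and $z^k$ are bounded. Hence $d_k$ converges, and $\Delta^k\to0$.

*Step 2: Every cluster point is the unique optimizer.* Let $z^k\to z^\star$ along a subsequence, and take all limits in this step along it.

By (8), $\gamma g(z^k)\preceq\Delta^k\to0$, so $z^\star$ is feasible. If $g_i(z^\star)<0$, then $\gamma g_i(z^k)$ has a negative limit while $\Delta_i^k\to0$. The maximum in (8) is then eventually attained by its first argument, so $\psi_i^k=-\Delta_i^k\to0$. Each product $\psi_i^kg_i(z^\star)$ therefore tends to zero or is identically zero.

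Setting $z=z^\star$ in (7) now gives $d_k\to J(z^\star)$, and (9) becomes in the limit

$$J(z^\star)+\tfrac12\|y-z^\star\|_H^2\le J(y)\quad\text{for every feasible }y.$$

Thus $z^\star$ is the unique optimizer of (3).

The bounded sequence $z^k$ has a cluster point, and by Step 2 it has only one. Therefore the whole sequence converges to $z^\star=(q^\star,v^\star)$. □

## REFERENCES

1. S. Bolognani and S. Zampieri, "A distributed control strategy for reactive power compensation in smart microgrids," *IEEE Transactions on Automatic Control*, vol. 58, no. 11, pp. 2818–2833, 2013.
2. S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "Distributed reactive power feedback control for voltage regulation and loss minimization," arXiv:1303.7173.
3. A. Cortés and S. Martínez, "On distributed reactive power and storage control on microgrids," *International Journal of Robust and Nonlinear Control*, vol. 26, pp. 3150–3169, 2016. Numbering follows the authors' manuscript.
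4. H. Uzawa, "Iterative methods for concave programming," in *Studies in Linear and Non-Linear Programming*, pp. 154–165, Stanford University Press, 1958.
5. P. G. Ciarlet, *Introduction to Numerical Linear Algebra and Optimisation*. Cambridge University Press, 1989.
6. P. Tseng, "Dual ascent methods for problems with strictly convex costs and linear constraints: A unified approach," *SIAM Journal on Control and Optimization*, vol. 28, pp. 214–242, 1990.
7. Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Mathematics of Operations Research*, vol. 18, no. 4, pp. 846–867, 1993.
8. "Essential multiplier methods for degenerate convex constraint representations," preprint, arXiv:2612.42148.
9. L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.
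10. A. Lent and Y. Censor, "Extensions of Hildreth's row-action method for quadratic programming," *SIAM Journal on Control and Optimization*, vol. 18, no. 4, pp. 444–454, 1980.
11. Y. Censor and A. Lent, "An iterative row-action method for interval convex programming," *Journal of Optimization Theory and Applications*, vol. 34, no. 3, pp. 321–353, 1981.
12. A. N. Iusem and A. R. De Pierro, "A simultaneous iterative method for computing projections on polyhedra," *SIAM Journal on Control and Optimization*, vol. 25, pp. 231–243, 1987.
13. O. L. Mangasarian, "Solution of symmetric linear complementarity problems by iterative methods," *Journal of Optimization Theory and Applications*, vol. 22, pp. 465–485, 1977.
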